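# On the Largest Information Leakage of Permutation-Invariant Gaussian Differentially Private Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the type-counting bounds used in generalization analysis can be improved under Gaussian differential privacy (GDP). Consider permutation-invariant $\mu$-GDP algorithms on $N$ records from an alphabet of size $k+1$. When $k\to\infty$ and $\sqrt k/N\ll\mu\ll1/\sqrt k$, we prove that the best relative-entropy bound valid for all datasets, and the largest maximal leakage, are respectively
$$\frac k2\log\frac{\pi\mu^2N^2}{32k}+o(k)\qquad\text{and}\qquad\frac k2\log\frac{\pi\mu^2N^2}{8k}+o(k).$$
They differ by one bit per symbol. When $k\to\infty$ and $\mu\gg1/\sqrt k$, neither improves on counting types by more than $o(k)$. We also prove the explicit leakage bound $k\log(1+14\mu N/\sqrt k)$ for all parameters, and show that it has the optimal order for $N\ge k$ and $\mu\le1/\sqrt k$. All results also hold under zero-concentrated differential privacy.

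**Index Terms:** Generalization error, Gaussian differential privacy, maximal leakage, mutual information, method of types.

## I. Introduction

A learning algorithm $P_{W|S}$ receives a dataset $S=(Z_1,\dots,Z_N)$, drawn i.i.d. from a distribution $P_Z$ on a finite alphabet $\mathcal Z$, and returns a hypothesis $W$ from a countable set. Its generalization error $\mathrm{gen}(W,S)$ is the population loss of $W$ minus its empirical loss. For $\sigma$-sub-Gaussian losses, mutual information controls the mean [3], [4] and maximal leakage [5] controls the tail [6]:
$$|\mathbf E\,\mathrm{gen}(W,S)|\le\sqrt{\frac{2\sigma^2I(S;W)}N},\qquad \mathbf P(|\mathrm{gen}(W,S)|\ge\eta)\le2e^{\mathcal L(S\to W)-N\eta^2/(2\sigma^2)}.\tag{1}$$

For permutation-invariant algorithms, the method of types gives explicit bounds on both measures. Write $k=|\mathcal Z|-1$. Rodríguez-Gálvez, Bassi and Skoglund [2] bound $D_{\rm KL}(P_{W|S=s}\|Q_W)$ for one $Q_W$ and all $s$. Liu, Shiu, Wang and Gündüz [1] sharpen these bounds under pure $\varepsilon$-differential privacy and extend the method to maximal leakage. They bound the leakage by the logarithm of the number of types in general, and by $k\log(e(N\varepsilon+1))$ for $1/N<\varepsilon\le1$. They close by proposing Gaussian differential privacy [7] and other relaxations as the next cases to study.

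The closest earlier result for $\mu$-GDP is [2, Proposition 3]. With $\tau=\mu N/\sqrt k$, it gives the relative-entropy bound
$$k\log(1+2\tau)+k\log\frac{e^{3/2}}2-\frac12\log(2\pi k),\qquad \frac1{N\sqrt k}<\mu\le\frac1{\sqrt k}.\tag{2}$$
For larger $\mu$, it reverts to counting types. Group privacy also gives the bound $\mu^2N^2/2$, as in Bun and Steinke [8]. We know of no earlier lower bound matching (2), and of no GDP counterpart of the leakage bound in [1].

Our results come in two parts. The sharp constants concern large alphabets with $\sqrt k/N\ll\mu\ll1/\sqrt k$, where (2) equals $\frac k2\log(e^3\tau^2)+o(k)$.

- In Section III we replace $e^3$ by $\pi/32$ and construct algorithms attaining this value. We also show that for large alphabets with $\mu\gg1/\sqrt k$, counting types is optimal up to $o(k)$.
- In Section IV we show that the corresponding constant for maximal leakage is $\pi/8$. We also give an explicit bound for all parameters.

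Both constants follow from Theorem 3, which determines how many datasets a private algorithm can identify with a given probability.

Several tools are borrowed. Packing arguments for privacy appear in [8], [9], and De [10] shows that approximate privacy permits large mutual information. Grouping outputs by their distance from the input is used for pure privacy in [11]. We also use the exponential mechanism [12], random list-decodable codes [13], Feinstein's greedy coding argument [14] and Dudley's chaining [15].

### Notation

Logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$. We put
$$m=|\mathcal Z|=k+1\ge2,\qquad r_*=\frac{\sqrt k}\mu,\qquad \tau=\frac N{r_*},\qquad \xi(v)=\frac{\varphi(v)}{\Phi(v)}.$$
We use the standard bounds $\varphi(y)/(1+y)\le\Phi(-y)\le\varphi(y)/y$ for $y>0$. The *intermediate regime* means any sequence of parameters with
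$$k\to\infty,\qquad \mu\sqrt k\to0,\qquad \tau\to\infty.$$
The last two conditions say that $k\ll r_*\ll N$.

## II. Preliminaries

### A. Method of Types

All algorithms below are permutation-invariant. Such an algorithm is a family of distributions $(P_x)$ indexed by the count vectors
$$\mathcal T=\Big\{x\in\mathbb Z_{\ge0}^m:\sum_ax_a=N\Big\},\qquad \frac{N^k}{k!}\le|\mathcal T|=\binom{N+k}k\le\frac{(N+k)^k}{k!}.$$
Let $\|z\|=\frac12\sum_a|z_a|$. Then $\|x-x'\|$ is the number of records that must be replaced to turn $x$ into $x'$. Vectors at distance one are *neighbors*. A set is *$b$-separated* if its pairwise distances exceed $b$. Let
$$B_r=\Big\{z\in\mathbb Z^m:\sum_az_a=0,\ \|z\|\le r\Big\},\qquad V(r)=|B_r|.$$

**Claim 1.**

(a) For $r\ge0$, we have $V(r)\le\binom{2k}k\frac{(r+k)^k}{k!}$ and $V(r)\le\binom{\lfloor r\rfloor+k}k^2$. For integers $r\ge k$, we have $V(r)-1\ge\binom{2k}k\frac{(r-k)^k}{k!}$.

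(b) For integers $R\ge0$, we have $|\mathcal T+B_R|\le|\mathcal T|\exp\big(kR/N+2m\sqrt{R/N}\big)$.

(c) A $b$-separated subset of $\mathcal T$ has at most $(1+N/b)^k$ points. At most $(1+2r/b)^k$ of them lie within distance $r$ of a given point of $\mathcal T$.

(d) There is a map from $\{x\in\mathbb Z^m:\sum_ax_a=N\}$ to $\mathcal T$ that fixes $\mathcal T$ and sends neighbors to neighbors or to equal points.

Appendix A contains the proof.

We study the *relative-entropy radius* and the maximal leakage,
$$\mathsf R=\min_Q\max_{x\in\mathcal T}D_{\rm KL}(P_x\|Q),\qquad \mathcal L=\log\sum_w\max_{x\in\mathcal T}P_x(w).$$
The radius is the quantity bounded in (2) and in the proofs of [1, Theorems 4 and 5]. It equals the maximum of $I(X;W)$ over all laws of $X$ on $\mathcal T$ [16, Chapter 5]. We have $\mathcal L(S\to W)\le\mathcal L$, with equality when $P_Z$ has full support. Taking $Q$ proportional to $\max_xP_x$ gives
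$$I(S;W)\le\mathsf R\le\mathcal L\le\log|\mathcal T|.\tag{3}$$

### B. Gaussian Differential Privacy

**Definition 1.** An algorithm is *$\mu$-GDP* [7] if $P_x(E)\le\Phi(\Phi^{-1}(P_{x'}(E))+\mu)$ for all neighbors $x,x'$ and all events $E$. It is *$\mu$-concentrated* if its Rényi divergences satisfy $D_\alpha(P_x\|P_{x'})\le\alpha\mu^2/2$ for all neighbors and all $\alpha>1$.

The second condition is $(\mu^2/2)$-zero-concentrated differential privacy [8]. We use three facts from [7]:

- Every $\mu$-GDP algorithm is $\mu$-concentrated.
- Adding independent $\mathcal N(0,2/\mu^2)$ noise to the counts, followed by any post-processing, is $\mu$-GDP.
- Composing a $\mu_1$-GDP and a $\mu_2$-GDP algorithm gives $\sqrt{\mu_1^2+\mu_2^2}$-GDP.

Let $\mathsf R^*$ and $\mathcal L^*$ be the suprema of $\mathsf R$ and $\mathcal L$ over $\mu$-GDP algorithms. Our upper bounds assume only $\mu$-concentration, and our constructions are GDP. The results therefore hold for suprema over either class.

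The upper bounds use privacy only through the following consequence of Hölder's inequality. Put
$$\psi(p)=\sqrt{2\log(1/p)},\qquad g_\lambda(p)=e^{-(\psi(p)+\lambda)^2/2},\qquad g_\lambda(0)=0.$$

**Lemma 1.** For $\lambda\ge0$, the function $g_\lambda$ is increasing and convex on $[0,1]$. If an algorithm is $\mu$-concentrated and $\|x-x'\|\le r$, then $P_{x'}(E)\ge g_{\mu r}(P_x(E))$ for every $E$.

The constructions use the next test. It allows output probabilities to change quickly, provided that the affected outputs have small total mass.

**Lemma 2.** Let $\nu>0$ and $0<\delta\le1/4$. For $\theta\in[0,1]$, let $p_\theta(w)\propto e^{-f_w(\theta)}$ be distributions on a finite set, with each $f_w$ Lipschitz. Put $y_w=|f_w'(\theta)|/\nu$. If
$$\sum_{w:\,y_w>\delta}\frac{p_\theta(w)}{\Phi(-y_w)}\le\delta\quad\text{for almost every }\theta,\tag{4}$$
then $p_0$ and $p_1$ satisfy the GDP inequality, in both directions, with parameter $(1+4\delta)\nu$.

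Both lemmas are proved in Appendix B.

## III. Mutual Information Bounds

We begin with a coding problem.

**Definition 2.** An algorithm *identifies $M$ datasets with probability $p$* if there are distinct $x_1,\dots,x_M\in\mathcal T$ and disjoint events $E_1,\dots,E_M$ such that $P_{x_i}(E_i)\ge p$ for all $i$.

**Theorem 3.** Fix $v\ge0$ and consider the intermediate regime.

(a) If $\mu$-concentrated algorithms identify $M$ datasets with probability $e^{-kv^2/2-o(k)}$, then
$$\log M\le k\log\frac{\tau\,\Phi(v)}{4\,\varphi(v)}+o(k).$$

(b) There are $\mu$-GDP algorithms that attain this bound up to $o(k)$, with probability $(1-1/k)e^{-kv^2/2}$.

*Proof idea.* Suppose that the algorithm's guess lies within distance $tr_*$ of its input with average probability $e^{-ky(t)^2/2}$. Enlarging the ball gains volume at logarithmic rate $k/t$. Privacy allows the probability per point to fall at logarithmic rate at most $ky(t)$. To first order, this gives $yy'\le y-1/t$. The curve
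$$t=\xi(s),\qquad y=s+\xi(s)$$
solves the corresponding equation, and a trajectory starting below it cannot be continued for all $t$. For the construction, we use this curve as the slope of an exponential mechanism on a random code.

Part (a) is proved in Appendix C. Part (b) follows from the next proposition, which is proved in Appendix D. Define
$$A(\rho)=\sup_{r\ge\rho}V(r)(\rho/r)^k.$$

**Proposition 4.** Fix $\gamma\in(0,1)$ and $v\ge0$, and let $\rho=(1+\gamma)\xi(v)\sqrt k/\mu$. The following hold for all $N$, all $\mu>0$ and all $k\ge k_0(\gamma,v)$.

(a) Some $\mu$-GDP algorithm identifies at least $e^{-\gamma k}|\mathcal T|/A(\rho)$ datasets with probability $(1-1/k)e^{-kv^2/2}$.

(b) If $v=0$, some $(1+\gamma)\mu$-GDP algorithm has $\mathsf R\ge\log(|\mathcal T|/A(\rho))-2\gamma k$.

By Claim 1(a),
$$\frac{|\mathcal T|}{A(\rho)}\ge\Big(\frac N{4(\rho+k)}\Big)^k.\tag{5}$$
In the intermediate regime $k=o(\rho)$, so letting $\gamma\to0$ slowly proves Theorem 3(b).

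The case $v=0$ determines the best possible form of (2).

**Theorem 5.** In the intermediate regime,
$$\mathsf R^*=\frac k2\log\frac{\pi\mu^2N^2}{32k}+o(k).$$

Thus (2) can be lowered by $\frac12\log(32e^3/\pi)\approx2.66$ nats per symbol in this regime, and no further. Its cutoff at $\mu$ of order $1/\sqrt k$ is also unavoidable.

**Theorem 6.** If $k\to\infty$ and $\mu\sqrt k\to\infty$, then, uniformly in $N$,
$$\log|\mathcal T|-o(k)\le\mathsf R^*\le\mathcal L^*\le\log|\mathcal T|.$$

Appendix E proves both theorems. For example, the type-counting bound $\mathcal L\le\log|\mathcal T|$ of [1] remains tight up to $o(k)$ even when $\mu=k^{-1/4}$ tends to zero.

**Remark 1.** A better representative set alone cannot give Theorem 5. A set $\mathcal S_0$ of covering radius $r$, combined with group privacy as in [2], gives the bound $\log|\mathcal S_0|+\mu^2r^2/2$. Since $|\mathcal S_0|\ge|\mathcal T|/V(r)\ge(N/(4(r+k)))^k$, this is at least $\frac k2\log(e\tau^2/16)-o(k)$ in the intermediate regime. It exceeds the true value by $\frac12\log(2e/\pi)$ per symbol.

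## IV. Maximal Leakage Bounds

### A. General Parameters

The following is a Gaussian counterpart of [1, Theorem 8].

**Theorem 7.** For all $N$, $k$ and $\mu$, every $\mu$-concentrated algorithm satisfies
$$\mathcal L\le k\log\Big(1+\frac{14\mu N}{\sqrt k}\Big).$$
There is a universal $c>0$ such that $\mathcal L^*\ge c\,k\log(1+\mu N/\sqrt k)$ whenever $N\ge k$ and $\mu\le1/\sqrt k$.

The proof is in Appendix F. With (1), it yields
$$\mathbf P(|\mathrm{gen}(W,S)|\ge\eta)\le2\Big(1+\frac{14\mu N}{\sqrt k}\Big)^ke^{-N\eta^2/(2\sigma^2)}.$$
For $N\ge k$ and $\tau\le1$, the largest leakage has order $k\tau$, whereas group privacy gives $\mathsf R^*\le k\tau^2/2$. The two measures therefore have different orders as $\tau\to0$.

### B. The Intermediate Regime

Identifying $M$ datasets with probability $p$ forces $\mathcal L\ge\log(Mp)$. In Theorem 3(b),
$$\log(Mp)=k\log\frac{\sqrt{2\pi}\,\Phi(v)\,\tau}4+o(k).\tag{6}$$
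Letting $v$ grow turns out to be optimal.

**Theorem 8.** In the intermediate regime,
$$\mathcal L^*=\frac k2\log\frac{\pi\mu^2N^2}{8k}+o(k)=\mathsf R^*+k\log2+o(k).$$

The proof is in Appendix G. The gap of one bit per symbol comes from the ratio $\Phi(\infty)/\Phi(0)=2$.

**Remark 2.** The Gaussian noisy histogram can be far from extremal. If $f$ is the $\mathcal N(0,2/\mu^2)$ density and $\lambda>0$, then
$$\max_{x\in\mathcal T}\prod_af(w_a-x_a)\le e^{\lambda N}\prod_a\sup_{u\ge0}f(w_a-u)e^{-\lambda u}.$$
Each factor in the last product integrates to at most $1+\mu/\lambda$. Taking $\lambda=m/N$ bounds the leakage by $m+m\log(1+\mu N/m)$. For $N=k^2$ and $\mu=1/k$, this is $O(k)$, while $\mathsf R^*$ and $\mathcal L^*$ are both $\frac k2\log k+O(k)$.

## V. Concluding Remarks

For permutation-invariant GDP algorithms on large alphabets, we have found the largest radius and the largest leakage up to $o(1)$ per symbol, both in the intermediate regime and for $\mu\gg1/\sqrt k$. We have not determined the exact constants when $\mu\sqrt k$ or $\tau$ tends to a finite positive limit.

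The lower bounds concern these two distribution-free measures. They do not assert that $I(S;W)$ for i.i.d. data, or the generalization error itself, attains the resulting upper bounds.

## Appendix A: Proof of Claim 1

(a) Classify vectors of integer norm $i\ge1$ by their set of $j$ positive coordinates. Their number is
$$\sum_{j=1}^k\binom{k+1}j\binom{i-1}{j-1}\binom{i+k-j}{k-j}.$$
The last two binomials together have denominator $(j-1)!(k-j)!$ and $k-1$ numerator factors. In a nonzero term, these factors lie between $i-k$ and $i+k-1$. Also $\sum_j\binom{k+1}j\binom{k-1}{j-1}=\binom{2k}k$. Hence the count is at most $\binom{2k}k(i+k-1)^{k-1}/(k-1)!$. For $i>k$, it is at least $\binom{2k}k(i-k)^{k-1}/(k-1)!$. Summing over $i$ and comparing with integrals gives the first and third bounds.

The second bound holds because every element of $B_r$ is a difference of two nonnegative integer vectors of total $\lfloor r\rfloor$.

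(b) The negative part of a point of $\mathcal T+B_R$ has total at most $R$. If it has $j$ nonzero coordinates, it can be chosen in at most $\binom mj\binom Rj$ ways. The remaining coordinates can be chosen in at most
$$\binom{N+R+k-j}{k-j}\le\Big(\frac kN\Big)^j\binom{N+R+k}k\le\Big(\frac kN\Big)^j|\mathcal T|e^{kR/N}$$
ways. Finally, $\sum_j(mkR/N)^j/(j!)^2\le e^{2m\sqrt{R/N}}$.

(c) Let $\Delta$ be the probability simplex. For $x$ in a $b$-separated set, the sets $x+b\Delta$ are disjoint and lie in $(N+b)\Delta$. Comparing $k$-dimensional volumes gives the first bound. For the second, compare disjoint real balls of radius $b/2$ with a ball of radius $r+b/2$ in the hyperplane containing $\mathcal T$.

(d) Regard the positive part $x_+$ as a multiset of at least $N$ symbols, and keep its $N$ smallest elements in a fixed order on $\mathcal Z$. If $x,x'$ are neighbors, each of $x_+,x'_+$ consists of their intersection and at most one further element. Both images therefore contain the $N-1$ smallest elements of that intersection. ∎

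## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* The derivative $g_\lambda'(p)=e^{-\lambda\psi(p)-\lambda^2/2}(1+\lambda/\psi(p))$ is positive and nondecreasing in $p$.

For neighbors, Hölder's inequality gives $P_x(E)\le(e^{\alpha\mu^2/2}P_{x'}(E))^{1-1/\alpha}$. In particular, the two distributions have the same null events. If $\psi(P_{x'}(E))$ is finite and exceeds $\mu$, choose $\alpha=\psi(P_{x'}(E))/\mu$. This gives
$$\psi(P_{x'}(E))\le\psi(P_x(E))+\mu,$$
which is trivial when the left side is at most $\mu$. Iterate along a shortest path. ∎

*Lemma 2.* The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave and symmetric about $1/2$. On $[0,1/2]$ it is therefore increasing, with $\mathcal I(p)\ge2\varphi(0)p\ge3p/4$.

Fix $\theta$ and an event $E$ with $p=p_\theta(E)\le1/2$. With expectations under $p_\theta$,
$$|\partial_\theta p_\theta(E)|\le\nu\big(\mathbf E[y\mathbf 1_E]+p\,\mathbf Ey\big).$$
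Since $y\le1/\Phi(-y)$, condition (4) gives $\mathbf Ey\le2\delta$.

Let $E'=E\cap\{y>\delta\}$ have probability $p'$. If $p'>0$, let $\bar y$ be the conditional mean of $y$ on $E'$. The function $1/\Phi(-y)$ is convex because $\Phi$ is log-concave. Jensen's inequality and (4) give $p'\le\Phi(-\bar y)$, so
$$p'\bar y\le-p'\Phi^{-1}(p')\le\mathcal I(p')\le\mathcal I(p).$$
Consequently,
$$|\partial_\theta p_\theta(E)|\le\nu(\mathcal I(p)+3\delta p)\le(1+4\delta)\nu\,\mathcal I(p).$$
Taking complements covers $p>1/2$. Hence $|\partial_\theta\Phi^{-1}(p_\theta(E))|\le(1+4\delta)\nu$ almost everywhere for each nontrivial event. Integrate over $\theta$. ∎

In our applications, the weight of an output $w\in\mathcal T$ is a function of $\|x-w\|$. For neighbors $x,x'$, we always interpolate by replacing this distance with
$$d_\theta(w)=(1-\theta)\|x-w\|+\theta\|x'-w\|.\tag{7}$$
Then $|\partial_\theta d_\theta(w)|\le1$. Moreover, $d_\theta(w)\le r$ implies that $w$ is within distance $r$ of $x$ or of $x'$.

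## Appendix C: Proof of Theorem 3(a)

Suppose the statement fails. Along a subsequence, $M\ge(\tau/(4t_-))^k$ for some fixed $0<t_-<\xi(v)$. Fix $t_+\in(t_-,\xi(v))$ and define
$$K(t,s)=\frac{\varphi(s)}t-\Phi(s),\qquad\text{so that}\qquad \partial_sK(t,s)=-\frac{\varphi(s)(s+t)}t.\tag{8}$$
Then $K(t_+,v)>0$. Fix $T>t_+$ with $\varphi(0)/T<K(t_+,v)$, and put
$$r_0=\lceil t_+r_*\rceil,\qquad R=\lceil Tr_*\rceil,\qquad \mathcal D=\mathcal T+B_R.$$
Claim 1(b) gives $|\mathcal D|=|\mathcal T|e^{o(k)}$.

Use Claim 1(d) to extend the algorithm to all integer vectors of total $N$. Lemma 1 remains valid for the extension. For integers $1\le r\le R$, define
$$F(r)=\frac1{|\mathcal D|}\sum_{i=1}^M\ \sum_{z\in B_r\setminus\{0\}}P_{x_i+z}(E_i),\qquad Y_r=\psi\big(F(r)/m^2\big).$$
The events $E_i$ are disjoint, so $F(r)\le1$.

**Step 1: the initial value.** By Claim 1(a),
$$\frac{M(V(r_0)-1)}{|\mathcal D|}\ge(t_+/t_-)^ke^{-o(k)}\ge m^2$$
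for large $k$. Applying Lemma 1 to each summand of $F(r_0)$ gives
$$Y_{r_0}\le(v+o(1))\sqrt k+\mu r_0.\tag{9}$$

**Step 2: an outward random step.** Let $z$ have total zero and norm $n\ge1$, and let $J$ be its set of positive coordinates, with $j=|J|$. As in a Pólya urn, move from $z$ to $z+e_a-e_b$ with probability
$$\omega_{ab}(z)=\frac{z_a}n\cdot\frac{1-z_b}{n+m-j},\qquad a\in J,\ b\notin J.$$
Set $\omega_{ab}(z)=0$ for all other pairs. These probabilities sum to one. The step preserves $J$ and raises the norm by one.

For $n\le r$, the total weight entering a vector $z'$ of norm $n+1$ with positive set $J$ is
$$\sum_{a\in J,\,b\notin J}\frac{(z'_a-1)(-z'_b)}{n(n+m-j)}=\frac{(n+1-j)(n+1)}{n(n+m-j)}\le\frac{n+1}{n+k}\le\frac{r+1}{r+k}.\tag{10}$$

**Step 3: a recursion.** Fix $r<R$. Draw $x\in\mathcal D$, $(a,b)\in\mathcal Z^2$ and $u\in[0,1]$ uniformly and independently. Let $E$ be the union of those $E_i$ for which $0<\|x-x_i\|\le r$ and $\omega_{ab}(x-x_i)>u$. Using (10),
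$$\mathbf E\,P_x(E)=\frac{F(r)}{m^2},\qquad \mathbf E\,P_{x+e_a-e_b}(E)\le\frac{r+1}{r+k}\cdot\frac{F(r+1)}{m^2}.$$
By Lemma 1 and Jensen's inequality, the second expectation is at least $g_\mu$ of the first. Therefore
$$Y_{r+1}^2\le(Y_r+\mu)^2-2\log\frac{r+k}{r+1}.\tag{11}$$

**Step 4: an almost monotone quantity.** Put $h=1/r_*$, $t_r=rh$ and $s_r=Y_r/\sqrt k-t_r$. Then $s_r\ge-t_r$, and (11) becomes
$$(s_{r+1}+t_{r+1})^2\le(s_r+t_{r+1})^2-2q_r,\qquad q_r=\frac1k\log\frac{r+k}{r+1}=(1+o(1))\frac h{t_r}.$$
All error terms in this step are uniform for $r_0\le r<R$, because $k/r_0\to0$ and $t_r\ge t_+$.

There is an $s'\in[s_{r+1},s_r]$ with $\int_{s'}^{s_r}(s+t_{r+1})\,ds=q_r$. It satisfies $s_r-s'\le\sqrt{2q_r}=o(1)$. By (8) and the Lipschitz continuity of $\varphi$,
$$K(t_{r+1},s_{r+1})-K(t_{r+1},s_r)\ge\int_{s'}^{s_r}\frac{\varphi(s)(s+t_{r+1})}{t_{r+1}}\,ds=\frac{\varphi(s_r)h}{t_rt_{r+1}}+o(h).$$
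On the other hand,
$$K(t_{r+1},s_r)-K(t_r,s_r)=-\frac{\varphi(s_r)h}{t_rt_{r+1}}.$$
Add these two relations and sum over the $O(1/h)$ values of $r$. This gives $K(t_R,s_R)\ge K(t_{r_0},s_{r_0})-o(1)$.

By (9), $-t_{r_0}\le s_{r_0}\le v+o(1)$. Since $K(t,\cdot)$ decreases on $[-t,\infty)$,
$$\frac{\varphi(0)}T\ge K(t_R,s_R)\ge K(t_+,v)-o(1).$$
This contradicts the choice of $T$. ∎

## Appendix D: Proof of Proposition 4

Choose $0<\delta\le\min\{1/4,\gamma/2\}$ so small that $v'=v/\sqrt{1+\delta}$ satisfies
$$(1+6\delta)\xi(v')\le(1-2\delta)(1+\gamma)\xi(v).$$
Define
$$\mu'=\frac\mu{1+6\delta},\qquad r_0=\frac{\xi(v')\sqrt k}{\mu'}\le(1-2\delta)\rho,\qquad b=\delta\rho,$$
$$L=\lceil\delta^{-1}\log(3/\delta)\rceil\ge6,\qquad n(r)=\max\{1,r/r_0\}^k.$$

**Step 1: the code.** We construct a $b$-separated set $\mathcal C\subseteq\mathcal T$ with
$$|\mathcal C|\ge\frac{e^{-\delta k}|\mathcal T|}{4LA(\rho)},\qquad |\mathcal C\cap(x+B_{b+r})|\le2L\,n(r)\quad(x\in\mathcal T,\ r\ge0).\tag{12}$$

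Select each point of $\mathcal T$ independently with probability $e^{-\delta k}/A(\rho)$. Fix a maximal $b$-separated set of centers in $\mathcal T$. For an integer $j\ge1$, call a ball of radius $\rho j^{1/k}$ about a center *overloaded* if it contains more than $Lj$ selected points. The expected number of selected points in such a ball is at most $je^{-\delta k}$. By Claim 1(c), a given point belongs to at most $(3/\delta)^kj$ of these balls.

A binomial variable with mean at most $\lambda$ reaches an integer $l$ with probability at most $(e\lambda/l)^l$. Conditionally on being selected, a point therefore lies in an overloaded ball with probability at most
$$\sum_{j\ge1}(3/\delta)^kj\,(e/L)^{Lj}e^{-\delta kLj}\le\sum_{j\ge1}j2^{-6j}<\frac12.$$
Delete all such points. For some outcome, at least $e^{-\delta k}|\mathcal T|/(2A(\rho))$ points remain.

Every $x\in\mathcal T$ is within distance $b$ of a center. So $x+B_{b+r}$ contains at most $L\lceil(r/\rho+2\delta)^k\rceil\le2Ln(r)$ remaining points. By the case $r=0$, greedily passing to a $b$-separated subset loses a factor of at most $2L$. This proves (12). For large $k$, it gives $|\mathcal C|\ge e^{-\gamma k}|\mathcal T|/A(\rho)$.

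**Step 2: the score.** We have $s+\xi(s)>0$ and $\xi'(s)=-\xi(s)(s+\xi(s))$. The function $\xi$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Define the continuous nonnegative function
$$y(t)=\begin{cases}t+v',&0\le t\le\xi(v'),\\ t+\xi^{-1}(t),&t>\xi(v').\end{cases}$$
It satisfies $yy'=y$ on the first interval and $yy'=y-1/t$ on the second. Set
$$Y(r)=\sqrt k\,y(\mu'r/\sqrt k),\qquad u(r)=\tfrac12Y(r)^2+\log n(r).$$
Then $u'(r)=\mu'Y(r)$ and $(1+\delta)u(0)=kv^2/2$.

The algorithm outputs an element of $\mathcal C\cup\{\bot\}$ with probability proportional to its weight. The symbol $\bot$ has weight one. A codeword at distance $d$ from the input has weight
$$\kappa\exp\big(\delta\mu'(b-d)_+-(1+\delta)\,u((d-b)_+)\big),\qquad \kappa=\frac{\delta^3}{13L}.$$

**Step 3: privacy.** Apply Lemma 2 with the interpolation (7) and $\nu=(1+\delta)\mu'$. For almost every $\theta$, a codeword with $d_\theta(w)\le b$ has $y_w\le\delta$. For every other codeword, put $r_w=d_\theta(w)-b$. Then $y_w\le Y(r_w)$.

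Order these other codewords by increasing $r_w$. By (12), the $j$th one satisfies $j\le4Ln(r_w)$. Hence
$$\sum_wn(r_w)^{-1-\delta}\le\int_0^\infty\min\{1,4L/t\}^{1+\delta}\,dt\le\frac{5L}\delta.\tag{13}$$
The normalizing constant is at least one. Writing $Y=Y(r_w)$, we obtain
$$\frac{p_\theta(w)}{\Phi(-y_w)}\le\kappa\sqrt{2\pi}\,(1+Y)e^{-\delta Y^2/2}\,n(r_w)^{-1-\delta}\le\frac{\kappa\sqrt{2\pi}}\delta\,n(r_w)^{-1-\delta}.$$
Together with (13), this proves (4). The algorithm is GDP with parameter $(1+4\delta)(1+\delta)\mu'\le\mu$.

**Step 4: identification.** Let the input be a codeword, and put $p=e^{-kv^2/2}$. By (13), all other outputs have total weight at most two. The correct output has weight
$$\kappa e^{\delta\mu'b}p\ge\kappa e^{\delta^2\xi(v')\sqrt k}p\ge2kp$$
for large $k$. Its probability is at least $kp/(kp+1)\ge(1-1/k)p$. This proves (a).

**Step 5: mutual information.** Let $v=0$ and let $X$ be uniform on $\mathcal C$, so that $\mathbf P(W\ne X)\le1/k$. To limit the information lost on errors, also release $G=X+\Gamma$. Here $\Gamma$ is independent of $(X,W)$ and has independent $\mathcal N(0,2/(\gamma\mu)^2)$ coordinates, rounded to integers. The pair $(W,G)$ is $(1+\gamma)\mu$-GDP, and $\mathbf E\|\Gamma\|\le\sqrt2\,m/(\gamma\mu)$.

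Order the codewords by distance from $G$, with a fixed rule for ties, and let $J$ be the rank of $X$. Every codeword preceding $X$ is within distance $2\|\Gamma\|$ of $X$. Claim 1(c) gives $J\le(1+4\|\Gamma\|/b)^k$. By independence and Jensen's inequality,
$$\mathbf E[\log J\mid W\ne X]=O(k\log k),$$
with a constant depending only on $\gamma$.

Any positive integer variable satisfies $H(J)\le2\,\mathbf E\log J+1$, by comparison with the law proportional to $j^{-2}$. Since $(G,J)$ determines $X$,
$$H(X\mid W,G)\le\log2+\tfrac1k\,O(k\log k).$$
Thus $\mathsf R\ge I(X;W,G)\ge\log|\mathcal C|-O(\log k)$, which proves (b). ∎

## Appendix E: Proofs of Theorems 5 and 6

*Theorem 5.* Note that $1/(4\xi(0))=\sqrt{\pi/32}$. For the lower bound, apply Proposition 4(b) with $\mu/(1+\gamma)$ in place of $\mu$, use (5), and let $\gamma\to0$.

For the upper bound, take any $\mu$-concentrated algorithm and any law of $X$, and let $Q$ be the law of $W$. Fix $\gamma>0$ and put
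$$\lambda=e^{\gamma k}\Big(\frac\tau{4\xi(0)}\Big)^k,\qquad G_x=\{w:P_x(w)>\lambda Q(w)\}.$$
Then $Q(G_x)\le1/\lambda$. Following Feinstein, choose points $x_1,x_2,\dots$ for as long as possible so that $E_i=G_{x_i}\setminus\bigcup_{j<i}E_j$ satisfies $P_{x_i}(E_i)\ge1/k$. By Theorem 3(a) with $v=0$, at most $\lambda/k$ points are chosen when $k$ is large.

The union $E$ of these events has $Q(E)\le1/k$. By maximality, $P_x(G_x\setminus E)<1/k$ for every $x$. The information density $\imath=\log(P_X(W)/Q(W))$ therefore satisfies $\mathbf P(\imath>\log\lambda)\le2/k$.

Also,
$$\mathbf Ee^{\imath}=\sum_{w:Q(w)>0}\ \sum_x\mathbf P(X=x\mid W=w)P_x(w)\le e^{\mathcal L},$$
so $\mathbf E(\imath-\mathcal L)_+\le1$. Theorem 7, whose proof does not use Theorem 5, gives $(\mathcal L-\log\lambda)_+=O(k)$. Hence
$$I(X;W)\le\log\lambda+\frac2k(\mathcal L-\log\lambda)_++1=\log\lambda+O(1).$$
Maximize over the law of $X$ and let $\gamma\to0$. ∎

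*Theorem 6.* Apply Proposition 4(b) with $\mu/(1+\gamma)$ in place of $\mu$. Now $\rho=o(k)$, so eventually $\rho\le k/22$. For $r\ge22\rho$, Claim 1(a) gives
$$V(r)(\rho/r)^k\le\big(4e(\rho/k+\rho/r)\big)^k\le1.$$
For $r\le22\rho$, it gives $V(r)\le\binom{\lfloor22\rho\rfloor+k}k^2=e^{o(k)}$. Thus $A(\rho)=e^{o(k)}$, and $\mathsf R^*\ge\log|\mathcal T|-2\gamma k-o(k)$. Let $\gamma\to0$ and use (3). ∎

## Appendix F: Proof of Theorem 7

For $\mathcal S\subseteq\mathcal T$, write $\Lambda(\mathcal S)=\log\sum_w\max_{x\in\mathcal S}P_x(w)$.

**Lemma 9.** Consider a $\mu$-concentrated algorithm. Let $\mathcal S_0$ be a maximal $r$-separated subset of $\mathcal T$, and let $h=k\log(1+N/r)$. If $\Lambda(\mathcal S_0)\le a\le h$, then
$$\mathcal L\le a+2\mu r\sqrt{2(h-a+k\log4)}.$$

*Proof.* Let $\mathcal S_j$ be a maximal $2^{-j}r$-separated set. It equals $\mathcal T$ for large $j$. Put
$$h_j=h+jk\log2,\qquad \Lambda_j=\Lambda(\mathcal S_j),\qquad a_j=\max\{a,\Lambda_j\}.$$
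Claim 1(c) gives $\Lambda_j\le\log|\mathcal S_j|\le h_j$.

For $j\ge1$, partition the outputs into events $(E_x)_{x\in\mathcal S_j}$ with $\sum_xP_x(E_x)=e^{\Lambda_j}$. Each $x\in\mathcal S_j$ is within distance $d=2^{1-j}r$ of some $\bar x\in\mathcal S_{j-1}$. Lemma 1 and Jensen's inequality give
$$e^{\Lambda_{j-1}}\ge\sum_xP_{\bar x}(E_x)\ge|\mathcal S_j|\,g_{\mu d}\Big(\frac{e^{\Lambda_j}}{|\mathcal S_j|}\Big)\ge\exp\Big(\Lambda_j-\mu d\sqrt{2(h_j-\Lambda_j)}-\frac{\mu^2d^2}2\Big).$$
It follows that $\sqrt{2(h_j-a_{j-1})}-\sqrt{2(h_j-\Lambda_j)}\le\mu d$. Factoring the difference of squares yields
$$a_j-a_{j-1}\le2^{1-j}\mu r\sqrt{2(h_j-a)}.$$
Sum over $j\ge1$, using concavity of the square root and $\sum_jj2^{-j}=2$. ∎

**Upper bound.** Taking $a=h$ and $r=r_*/(4\sqrt{\log2})$ in Lemma 9 gives
$$\mathcal L\le k\log\big(e(1+3.34\tau)\big).$$
For $r=N$, the set $\mathcal S_0$ is a single point. Taking $a=0$ then gives $\mathcal L\le4.08\,k\tau$. The first bound is at most $k\log(1+14\tau)$ for $\tau\ge1/2$, and the second is at most this for $\tau\le1/2$.

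**Lower bound.** We give two algorithms. For both, Lemma 2 with $\nu=\mu/2$ and $\delta=1/4$ will give $\mu$-GDP.

*First algorithm.* Let $\beta=\mu\sqrt k/2\le1/2$. Give $\bot$ weight one, and give each $w\in\mathcal T$ weight $\kappa e^{-\beta\|x-w\|}$, where $\kappa=\frac14\Phi(-\sqrt k)(\beta/5)^k$. Summing over the first $k$ coordinates,
$$\sum_we^{-\beta\|x-w\|}\le\Big(\sum_{j\in\mathbb Z}e^{-\beta|j|/2}\Big)^k\le(5/\beta)^k.$$
By convexity, the same bound holds for the distances (7). Since $y_w\le\sqrt k$, condition (4) follows. The normalizing constant is at most two, so
$$\mathcal L^*\ge\log(\kappa|\mathcal T|/2)\ge k\log(c_1\tau)\tag{14}$$
for a universal $c_1>0$.

*Second algorithm.* Suppose $\tau\le1$. Let $t=\lfloor N/k\rfloor\ge1$ and $r=tk/16$, so that $N/32\le r\le N/16$. The outputs are the $2^k$ count vectors whose first $k$ coordinates lie in $\{0,t\}$. Two outputs in one ball of radius $r$ differ in at most $k/4$ of these coordinates. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-k/8}$ of the outputs.

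Give $w$ weight $e^{\beta(r-\|x-w\|)_+}$, where now $\beta=c_0\mu\sqrt k$ and $c_0\le1/16$ is a small universal constant. Put $s=\beta r$. Then $c_0k\tau/32\le s\le c_0k$, and $y_w\le2c_0\sqrt k$.

If $2c_0\sqrt k\le1/4$, the sum in (4) is empty. Otherwise $k>1/(64c_0^2)$, and the sum is at most $2e^{-k/8+c_0k}/\Phi(-2c_0\sqrt k)$. This is at most $1/4$ when $c_0$ is small enough. Hence the algorithm is $\mu$-GDP, and
$$\mathcal L^*\ge s-\log\big(1+e^{-k/8}(e^s-1)\big)\ge(1-e^{-1/16})s\ge c_2k\tau$$
for a universal $c_2>0$.

For $\tau>1$, decreasing $\mu$ shows that $\mathcal L^*\ge c_2k$. Together with (14), these estimates prove the lower bound. ∎

## Appendix G: Proof of Theorem 8

Put $\Lambda_*=k\log(\sqrt{2\pi}\,\tau/4)$. Letting $v\to\infty$ in (6) gives $\mathcal L^*\ge\Lambda_*-o(k)$.

For the upper bound, take any $\mu$-concentrated algorithm and fix $0<\gamma\le1/10$. Let $\mathcal S_0$ be a maximal $\gamma r_*$-separated set, and put $h=k\log(1+\tau/\gamma)$. Partition the outputs into events $(E_x)_{x\in\mathcal S_0}$ so that the numbers $p_x=P_x(E_x)$ sum to $e^{\Lambda(\mathcal S_0)}$.

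For large $\tau$, the points with $p_x\le(\gamma/2)^k$ contribute at most
$$e^h(\gamma/2)^k=\big((\tau+\gamma)/2\big)^k\le e^{\Lambda_*}.\tag{15}$$
Divide the other points into classes according to
$$e^{-(j+1)\gamma k}<p_x\le e^{-j\gamma k},\qquad 0\le j\le\gamma^{-1}\log(2/\gamma).$$
Apply Theorem 3(a) to class $j$, with $v^2/2=(j+1)\gamma$. Since $\Phi(v)\le1$, the class has at most $e^{\Lambda_*+(j+1)\gamma k+o(k)}$ points. It therefore contributes at most $e^{\Lambda_*+\gamma k+o(k)}$.

The number of classes is fixed, so eventually $\Lambda(\mathcal S_0)\le a:=\Lambda_*+2\gamma k$. We have $a\le h$, and (15) gives $h-a\le k\log(2/\gamma)$. Lemma 9 now yields
$$\mathcal L\le\Lambda_*+2\gamma k+2\gamma k\sqrt{2\log(8/\gamma)}.$$
Letting $\gamma\to0$ proves the first equality. The second follows from Theorem 5. ∎
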